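# LOCATING MULTIPLE COVERS ON A TREE: A QUASI-POLYNOMIAL APPROXIMATION SCHEME AND A CONDITIONAL SUPERPOLYNOMIAL LOWER BOUND

Claude

*Autonomous unpublished manuscript*

**Abstract.** Centers with given costs and capacities are to be placed on a tree so that every demand point has a prescribed number of centers within a prescribed radius. Tamir asked in 1983 whether a cheapest placement can be found in polynomial time. It is shown that the problem is strongly NP-hard even on a star, and that it has a quasi-polynomial time approximation scheme on all trees. Under the randomized exponential time hypothesis it has no polynomial time approximation scheme. For arbitrary totally balanced matrices the same integer program is APX-hard.

## 1. Introduction

In [20], Tamir proved that the incidence matrix of two families of neighborhood subtrees of a tree is balanced. He combined this with the integrality theorems of Berge [8] and of Fulkerson, Hoffman and Oppenheim [12] to solve two cases of a location model. The complexity of the model itself was left open.

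In this work that question is answered, and it is determined whether the model admits approximation schemes.

Let $T$ be a tree with positive edge lengths, regarded as a set of points, and let $d(x,y)$ denote distance in $T$. At each supply point, or *site*, $y_j$, $j=1,\dots,n$, at most $b_j$ centers may be set, at a cost of $v_j\ge0$ each. Each demand point $x_i$, $i=1,\dots,m$, requires $a_i$ centers in its neighborhood subtree $\{x\mid d(x,x_i)\le r_i\}$. If $A$ is the incidence matrix of these subtrees (rows) and the sites (columns), the problem is

$$
\text{minimize } vz \quad\text{s.t.}\quad Az\ge a,\quad 0\le z\le b,\quad z \text{ integer}. \tag{1}
$$

The vectors $a,b$ are integer and the other data are rational. We assume that (1) is feasible, and denote its value by $\mathrm{OPT}$ and the length of the input by $s$. Demand points may coincide. This adds no generality, since a demand point can be moved to the end of a new edge and its radius increased accordingly. Logarithms are to base 2.

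The two cases solved in [20] are those of equal costs and of unit demands. Both rest on the fact that $A$ is *totally balanced*: it has no square submatrix of order at least three with distinct columns and all line sums equal to two. Hoffman, Kolen and Sakarovitch [15] gave a greedy algorithm for unit demands on every totally balanced matrix. A related fault-tolerant median problem is solved exactly on paths and on hierarchically well separated trees in [13]. Approximation of multiple covers has been studied mainly for geometric set systems [5], [9]. The method of Bansal and Pruhs [5] yields a constant factor for (1), because by the normal form of [15] a totally balanced matrix with $n$ columns has at most $nk$ distinct nonzero rows with at most $k$ ones. We know of no earlier hardness result or approximation scheme for (1) on trees.

In §2 we show that (1) is strongly NP-hard on stars, and APX-hard if $A$ is only required to be totally balanced. In §4 we show that on trees a solution of cost at most $(1+\varepsilon)\mathrm{OPT}$ can be found in time $s^{O(\varepsilon^{-3}\log^4(s/\varepsilon))}$, with all demands and capacities respected.

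The main result, in §3, is that this running time cannot be made polynomial. It assumes the *randomized exponential time hypothesis* (ETH): for some $\delta_0>0$, no bounded-error algorithm decides satisfiability of 3-CNF formulas with $\ell$ variables and clauses in total in time $O(2^{\delta_0\ell})$. (Counting the clauses is justified by [16].) Under this hypothesis, one fixed accuracy $\varepsilon$ requires time $s^{\Omega(\log\log\log s)}$. Thus (1) is a covering problem on a tree whose approximation is quasi-polynomial but not polynomial, a behavior known for quite different problems such as free games [1].

## 2. Balancedness and the complexity of the model

We begin with the neighborhood subtrees of a star.

*Example 1.* Let $T$ be a star with center $o$ and tips $y_1,y_2,\dots$, where $d(o,y_j)=j$. For $i<l$, let $T_{il}$ be the neighborhood subtree of radius $(l+i)/2$ centered at the midpoint of the path from $y_i$ to $y_l$. The tips in $T_{il}$ are exactly $y_1,\dots,y_i$ and $y_l$.

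**THEOREM 1.** *Problem (1) is strongly NP-hard, even if $T$ is a star and all $b_j=1$.*

*Proof.* Given a graph on $\{1,\dots,k\}$, take the star of Example 1 with $2k$ tips as sites. Set
$$v_{2i}=(k+1)(k+1-i),\qquad v_{2i-1}=v_{2i}+1 .$$
Require $i$ centers in $T_{2i-1,2i}$ for each $i$, and $i$ centers in $T_{2i-1,2l-1}$ for each edge $\{i,l\}$ with $i<l$.

Write $Z_i=z_1+\dots+z_{2i}$. The first family of demands says that $Z_i\ge i$, and
$$vz=(k+1)\sum_i Z_i+\sum_i z_{2i-1}.$$
Choosing all the odd sites is feasible, gives $Z_i=i$, and makes the last sum equal to $k$. Hence every optimal solution has $Z_i=i$ for all $i$, that is, $z_{2i-1}+z_{2i}=1$. The demand of the edge $\{i,l\}$ then reads $z_{2i-1}+z_{2l-1}\ge1$. Therefore $\mathrm{OPT}$ equals $k(k+1)^2/2$ plus the size of a minimum vertex cover. ∎

The next theorem shows that an approximation scheme must use more about trees than total balancedness.

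**THEOREM 2.** *There is an $\varepsilon>0$ such that it is NP-hard to approximate (1) within $1+\varepsilon$ when $A$ is an arbitrary totally balanced matrix and all $b_j=1$.*

*Proof.* Take a cubic graph with $k$ vertices and vertex cover number $\tau\ge k/2$, and let $M=2k^2$. Each vertex $u$ is a column of cost 2. For each edge at $u$ introduce a bunch of $M$ columns of cost $1/M$. For each column $c$ of such a bunch introduce a row $\{u,c\}$ of demand 1. Each edge also has a row of demand $M$, consisting of its two bunches and all the vertex columns.

A bunch column lies in exactly two rows, and these are nested, so it cannot occur in a forbidden submatrix. On the vertex columns every row is a unit row or a row of ones. Hence the matrix is totally balanced.

A vertex cover $C$ yields a solution of cost $2k+|C|$: take the bunches of $C$ and the vertex columns outside $C$. Conversely, given a solution, let $C$ be the set of vertices whose columns are not taken. All their bunches are taken. Each of the $t\le 3k/2$ edges missed by $C$ needs at least $M-k$ further bunch columns. So the cost is at least $2k+|C|+t-3/4$, and there is a vertex cover of size at most $|C|+t$.

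A $(1+\varepsilon)$-approximate solution thus gives a vertex cover of size at most $(1+5\varepsilon)\tau+3/4$. Vertex cover is APX-hard on cubic graphs [2], and the result follows. ∎

## 3. The lower bound on trees

Seen from a point of the tree, a solution is described roughly by the distances to its first, second, fourth, eighth, … nearest centers. With polynomially bounded data there are $O(\log s)$ such distances. If each of them mattered only up to a constant number of bits, the descriptions could be enumerated in polynomial time. We show that each can carry an unbounded number of bits.

The information is stored in the position of a group of centers, which we call a channel. It is read by a device called a cell. The essential point is that the cost of a cell, and the penalty for reading incorrectly, do not depend on the number of possible positions.

We use two published results. The first is the interactive oracle proof of Ben-Sasson, Chiesa, Gabizon, Riabzev and Spooner [7], applied to a 3-CNF formula of size $\ell$. It has a constant number $k$ of rounds. In each round the prover sends $O(\ell)$ bits and the verifier answers with a uniformly random string of polynomial length. The verifier then decides in polynomial time, reading a constant number of the prover's bits. If the formula is satisfiable, some prover is always accepted. Otherwise every prover is accepted with probability at most $1/2$.

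The following lemma turns this into a constraint system by a standard sampling argument. See [3] for the use of such proofs in hardness of approximation.

**LEMMA 1.** *There are constants $k,q\ge1$ and a randomized polynomial algorithm which, given a 3-CNF formula of large size $\ell$, constructs a complete rooted tree $G$ of depth $k$ and branching $B=\ell^2$ as follows. Each inner node owns $O(\ell)$ Boolean variables. Each leaf has a constraint on at most $q$ variables owned by its ancestors.*

*If the formula is satisfiable, all the constraints can be satisfied together. Otherwise, with probability at least $0.9$, no assignment satisfies more than $3/4$ of them.*

*Proof.* Label the edges of $G$ with independent random answers of the verifier. The variables of a node of depth $i$ represent the prover's message in round $i+1$, after the answers on the path to that node. The constraint of a leaf is that the verifier accepts. It depends on a bounded number of variables, even if the queries are adaptive. The satisfiable case is immediate.

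For an unsatisfiable formula, let the value of a partial transcript be the best acceptance probability from then on. Fix an inner node and the prover's messages on the path to it, including its own. By Hoeffding's inequality, the average value at the $B$ children exceeds its expectation by more than $1/(4k)$ with probability at most $\exp(-B/(8k^2))$. There are polynomially many nodes and $2^{O(\ell)}$ choices of messages. So with probability at least $0.9$ this never happens. For every assignment the average value then rises by at most $1/(4k)$ per level, from at most $1/2$ at the root. ∎

The second result is the stable form of Arrow's theorem, due to Kalai [17] and Friedgut, Kalai and Naor [11]; see [19, Chap. 2]. For a set $I$ of size $\sigma\geq1$, call a triple of points of $\{0,1\}^I$ *mixed* if its three entries are not all equal in any coordinate. There are $6^\sigma$ mixed triples.

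**LEMMA 2** ([11], [17]). *There is an absolute constant $c_0$ with the following property. If $f:\{0,1\}^I\to\{0,1\}$ takes three equal values on at most a fraction $\theta$ of the mixed triples, then for some $t\in I$ it differs from one of the functions $x\mapsto x_t$, $x\mapsto1-x_t$ on at most a fraction $c_0\theta$ of the points.*

We now construct an instance of (1) from $G$. We may assume that each single constraint is satisfiable, since otherwise the formula is not.

*Blocks and weights.* Let $N=2^{\lfloor(\log\log\ell)/(2q)\rfloor}$, so that $2\le N^q\le\sqrt{\log\ell}$ for large $\ell$. Divide the variables of each inner node into $D=O(\ell/\log\log\ell)$ *blocks* of $\log N$ variables, padding if necessary. The value of a block is regarded as an element of $\{1,\dots,N\}$. A leaf *reads* the blocks that meet its constraint.

Every leaf has weight $B^{-k}$. A block $g$ of a node of depth $i$ has weight $w_g$, equal to $B^{-i}/D$ plus the total weight of the leaves that read it. Thus
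$$B^{-i}/D\le w_g\le 2B^{-i},\qquad \sum_g w_g\le k+q .$$
We also put
$$W=3N(2Dk+1),\qquad \Lambda=1+2\cdot6^{N^q}+2q\cdot2^{N^q},\qquad L=\Lambda W .$$

*The tree.* We first build a tree $T_0$ with root $o$. It has a point $o_\nu$ for each inner node $\nu$ of $G$, joined to the point of the parent of $\nu$ by an edge of length $L$. The root of $G$ corresponds to $o$. Each block of $\nu$, and each leaf that is a child of $\nu$, has a *cell*. A cell is a subtree, described below, whose root $h$ is joined to $o_\nu$ by an edge of length $L$.

The *site* $(P,\alpha)$, where $P\in T_0$ and $\alpha\ge0$, is the tip of a new edge of length $d(o,P)+\alpha$ attached at $P$. The *demand* $(X,\rho)$ is a demand point at $X\in T_0$ with radius $d(o,X)+\rho$. Let $[o,X]$ be the path from $o$ to $X$. The distance from $X$ to the site is $d(o,X)+\alpha+2d(P,[o,X])$. Hence the demand *sees* the site, that is, has it within its radius, if and only if

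$$
\alpha+2\,d(P,[o,X])\le\rho . \tag{2}
$$

The left side of (2) is called the *apparent distance* of the site from $X$.

*Channels.* Each block $g$ owns two *channels*, $g^+$ and $g^-$, both of weight $w_g$. List the $2D$ channels of a node of depth $i$ by nonincreasing weight, and give them the levels $2Di+1,\dots,2Di+2D$. A channel $\kappa$ of depth $i$, level $l_\kappa$ and weight $w_\kappa$ has parameters
$$M_\kappa=16^{l_\kappa}(2D)^i,\qquad u_\kappa=w_\kappa/M_\kappa,\qquad R_\kappa=3Nl_\kappa .$$
Write $\kappa'\preceq\kappa$ if $l_{\kappa'}\le l_\kappa$ and $\kappa'$ belongs to the node of $\kappa$ or to one of its ancestors. Let $\kappa'<\kappa$ mean $\kappa'\preceq\kappa$ and $\kappa'\ne\kappa$, and let $\operatorname{pr}\kappa$ be the immediate predecessor of $\kappa$. Terms involving a missing predecessor are zero. We have

$$
\sum_{\kappa'<\kappa}M_{\kappa'}\le \frac{M_\kappa}{15},
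\qquad
\sum_{\kappa':\ \operatorname{pr}\kappa'=\kappa}u_{\kappa'}\le \frac{u_\kappa}{16}. \tag{3}
$$

Within a node the second inequality follows from the ordering by weight. For the last channel $\kappa$ of a node of depth $i$, the successors have total weight at most $2B^{-i}\le2Dw_\kappa$, and each has $M_{\kappa'}=32DM_\kappa$.

Let $\kappa$ be owned by the block $g$ of the node $\nu$. For $j=1,\dots,N$, let $P_j$ be the point at distance $j$ from $o_\nu$ on the edge leading to the cell of $g$. The $j$th site of $\kappa$ is $(P_j,R_\kappa-j)$, with capacity $M_\kappa$ and cost $u_\kappa$.

Suppose that $X$ is a point $o_\mu$ or lies in a cell. If $[o,X]$ passes through $o_\nu$, the apparent distance of this site from $X$ is

$$
R_\kappa-j\ \text{ if } X \text{ is in the cell of } g,\qquad R_\kappa+j\ \text{ otherwise.} \tag{4}
$$

If $[o,X]$ avoids $o_\nu$, the apparent distance is at least $2L$. The numbers in (4) lie between $2N$ and $W$, and they increase strictly with the level of the channel.

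For each $\kappa$ we add the demand $(o_\nu,R_\kappa+N)$, requiring $\sum_{\kappa'\preceq\kappa}M_{\kappa'}$ centers. It sees exactly the sites of the channels $\kappa'\preceq\kappa$, since the sites of the cells will have apparent distance at least $2L$ from $o_\nu$.

Given a feasible solution, let $S_\kappa$ be its number of centers in the channels $\kappa'\preceq\kappa$. Call $\kappa$ *crowded* if $S_\kappa+S_{\operatorname{pr}\kappa}\ge\frac32M_\kappa$.

**LEMMA 3.** *A feasible solution spends $\sum_\kappa w_\kappa+E_0$ on the channels, where $E_0\ge0$. The crowded channels have total weight at most $6E_0$.*

*Proof.* Let $s_\kappa=S_\kappa-\sum_{\kappa'\preceq\kappa}M_{\kappa'}\ge0$. Channel $\kappa$ contains $M_\kappa+s_\kappa-s_{\operatorname{pr}\kappa}$ centers. By (3),
$$\sum_\kappa u_\kappa s_{\operatorname{pr}\kappa}\le\frac1{16}\sum_\kappa u_\kappa s_\kappa .$$
Therefore $E_0=\sum u_\kappa(s_\kappa-s_{\operatorname{pr}\kappa})\ge\frac{15}{16}\sum u_\kappa s_\kappa\ge 0$, and $\sum u_\kappa(s_\kappa+s_{\operatorname{pr}\kappa})\le2E_0$.

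Again by (3), a crowded channel has $s_\kappa+s_{\operatorname{pr}\kappa}\ge(\frac32-\frac{17}{15})M_\kappa\geq M_\kappa/3$. It contributes at least $w_\kappa/3$ to the last sum. ∎

*Symbols and ports.* A cell has a weight $\omega$, a nonempty set $I$ of *symbols*, and a set of channels called its *ports*. Each port $\kappa$ has a *reach* $\rho_\kappa(t)$ for each $t\in I$. For a value $t$ of the block $g$, put $j_{g^+}(t)=t$ and $j_{g^-}(t)=N+1-t$.

- The cell of a block $g$ has weight $w_g$, symbols $1,\dots,N$, and ports $g^+,g^-$. Its reaches are $\rho_\kappa(t)=R_\kappa-j_\kappa(t)$.
- The cell of a leaf has weight $B^{-k}$. Its symbols are the tuples $t=(t_g)$ of values of the blocks it reads that satisfy its constraint. Its ports are the channels of these blocks, and $\rho_\kappa(t)=R_\kappa+j_\kappa(t_g)$ for $\kappa=g^\pm$.

In both cases $\sigma=|I|\le N^q$, and the number $p$ of ports is at most $2q$.

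*The interior of a cell.* All its sites have the form $(P,0)$, and depths are now measured from its root $h$. Let $\Omega=\{0,1\}^I$, with unit vectors $e_t$. The cell has the following *layers*, numbered consecutively from $\lambda=2$, so that $\lambda\le\Lambda$.

- For each mixed triple and each $\beta\in\{0,1\}$ there is a *test layer*, of weight $w_\lambda=6^{-\sigma}$.
- For each port $\kappa$ and each $y\in\Omega$ there is a *port layer* $(\kappa,y)$, of weight $w_\lambda=2^{-\sigma}$.

For each port, list the symbols as $t^1,\dots,t^\sigma$ by nonincreasing reach. Its layers $(\kappa,y)$ are numbered in increasing order of $\sum_i2^iy_{t^i}$.

Layer $\lambda$ has a size $K_\lambda$, the same in all cells. We take $K_2$ to be $8\max_\kappa M_\kappa$ times the sum of $2^{N^q+1}$ and the total number of channel sites, and we put $K_{\lambda+1}=(8N^q+25)K_\lambda$. Every $M_\kappa$ divides $K_2$. The sites of layer $\lambda$ are attached at depth $\lambda W$ and cost $\omega w_\lambda/K_\lambda$ per center.

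The cell consists of the following three parts.

(i) *Switches and bunches.* For each $x\in\Omega$, the root $h$ has a child $X$ at depth $W$, and $X$ has two children at depth $W+1$. These two carry sites of capacity 1, the *switches* $[x,0]$ and $[x,1]$. The demand $(X,2)$ requires one center. By (2) it sees only these two switches.

A *bunch* of a switch in layer $\lambda$ is a set of children of its node at depth $\lambda W$, each carrying a site of capacity 1. Each such child $Y$ has a demand $(Y,0)$ requiring one center. This demand sees only the site at $Y$ and the switch.

The test layer of a triple $(x,x',x'')$ and a value $\beta$ has three bunches of $K_\lambda$ sites, belonging to $[x,\beta]$, $[x',\beta]$ and $[x'',\beta]$. The port layer $(\kappa,y)$ has one bunch of $2K_\lambda$ sites, belonging to $[y,0]$. The cost of a switch is the total cost of all its bunches.

(ii) *Forests.* There is a forest for each port $\kappa$ and each $x\in\Omega$. Let $t_1,\dots,t_r$ be the coordinates where $x$ is zero, in the order of the list of $\kappa$. Let $\lambda_0<\lambda_1<\dots<\lambda_r$ be the numbers of the layers
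$$(\kappa,x),\ (\kappa,x+e_{t_1}),\ \dots,\ (\kappa,x+e_{t_r}).$$
*Tier* $i$ of the forest consists of $K_{\lambda_i}/M_\kappa$ nodes at depth $\lambda_iW$. Each of them carries a site of layer $\lambda_i$ with capacity $M_\kappa$. The nodes of tier 0 are children of $h$. Every node of tier $i<r$ has $K_{\lambda_{i+1}}/K_{\lambda_i}$ children in tier $i+1$.

Each node $X$ of the forest has a demand requiring $M_\kappa$ centers. It is $(X,\rho_\kappa(t_{i+1}))$ in tier $i<r$, and $(X,0)$ in tier $r$. A cell site attached off $[o,X]$ has apparent distance at least $2W$. Hence this demand sees the sites at $X$ and at its ancestors in the forest, and otherwise only channel sites. In tier $r$ it sees no channel site.

(iii) *Layer demands.* For each layer $\lambda$ there is a demand $(h,2\lambda W)$. It requires $K_\lambda$ centers for a test layer and $2K_\lambda$ for a port layer. It sees all of layer $\lambda$. Besides that it sees only lower layers and switches of the same cell, and channel sites, because sites of other cells have apparent distance greater than $2L$.

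The total capacity of a layer $\lambda'$ is at most $(\sigma+3)K_{\lambda'}$. By induction from the definition of $K_\lambda$,

$$
\text{the sites outside layer }\lambda\text{ contribute at most }K_\lambda/8\text{ centers to its demand.} \tag{5}
$$

This completes the construction. Filling any one tier of a forest costs the same amount, but a deep tier can be used alone only if the channel is close. The switches are meant to encode a symbol by its long code [6]. The forests use the fact that the edges of the cube in one direction form an induced matching with respect to the other directions, as in the constructions of [10].

For a given cell, let $F(\rho)$ be the number of centers at channel sites of apparent distance at most $\rho$ from $h$. Apparent distances of channel sites are the same from all points of the cell.

**LEMMA 4.** *There is an absolute constant $\delta>0$ such that the following hold for every cell.*

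(a) *If some symbol $t$ satisfies $F(\rho_\kappa(t))\ge M_\kappa$ for every port $\kappa$, then the demands of the cell can be met by adding centers in the cell at cost $(6+3p)\omega$.*

(b) *Every feasible solution spends $(6+3p+E)\omega$ in the cell, where $E\ge0$. If $E\le\delta$, then some symbol $t$ satisfies $F(\rho_\kappa(t))\ge\frac34M_\kappa$ for every port $\kappa$.*

*Proof.* The total cost of all the bunches is $(6+2p)\omega$, and this is also the total cost of all the switches. Filling one tier of a forest costs $2^{-\sigma}\omega$, and there are $p2^\sigma$ forests.

(a) For each $x$, take the switch $[x,1-x_t]$ and all the bunches of $[x,x_t]$. In the forest of $(\kappa,x)$, fill tier 0 if $x_t=1$, and fill the tier $i$ with $t_i=t$ if $x_t=0$. The cost is $(6+3p)\omega$, and the demands in (i) are met.

In a forest, the demands at or below the filled tier are met by that tier. Those above it have reach at least $\rho_\kappa(t)$, and are met by the channel sites.

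A mixed triple has both values in coordinate $t$, so each test layer contains a full bunch. A port layer $(\kappa,y)$ with $y_t=0$ contains its full bunch. One with $y_t=1$ receives $K_\lambda$ centers from each of the forests of $y$ and $y-e_t$. So the layer demands are met.

(b) For each $x$ at least one of its two switches is taken. Define $f(x)\in\{0,1\}$ so that $[x,1-f(x)]$ is taken, and call the bunches of that switch *false*. Let $\phi_\lambda K_\lambda$ be the number of centers in false bunches of layer $\lambda$.

If a switch is not taken, all its bunches are full. Thus the solution spends at least the cost of each switch on that switch and its bunches, and centers in false bunches are paid for in addition.

Consider the forest of $(\kappa,x)$, and let $g_iK_{\lambda_i}$ be its number of centers in tier $i$. Averaging the demands over one tier gives
$$
g_0+\dots+g_{i-1}+\frac{F(\rho_\kappa(t_i))}{M_\kappa}\ge1\quad(1\le i\le r),
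\qquad
\xi_{\kappa x}:=g_0+\dots+g_r-1\ge0 .
$$
Consequently

$$
g_i\le\xi_{\kappa x}+F(\rho_\kappa(t_i))/M_\kappa\qquad(1\le i\le r). \tag{6}
$$

The forest costs $2^{-\sigma}\omega(1+\xi_{\kappa x})$. Adding up, we obtain

$$
E\ \ge\ \sum_\lambda w_\lambda\phi_\lambda+2^{-\sigma}\sum_{\kappa,x}\xi_{\kappa x}\ \ge\ 0 . \tag{7}
$$

If $f$ is constant on a mixed triple, then one of the two test layers of that triple has only false bunches. By (5) that layer has $\phi_\lambda\ge7/8$. By (7), this happens for at most a fraction $2E$ of the mixed triples. Lemma 2 now gives a symbol $t$ and a half cube $H=\{y\mid y_t=\beta\}$ such that
$$H'=\{y\in H\mid f(y)=1\}\quad\text{satisfies}\quad 2^{-\sigma}|H'|\ge\tfrac12-2c_0E .$$

Fix a port $\kappa$. For $y\in H'$ the bunch of layer $(\kappa,y)$ is false, and by (5) the layer contains at least $\frac{15}{8}K_\lambda$ centers. Divide the number of centers in each of these layers by its size $K_\lambda$, and sum over $H'$.

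A forest with $x\in H$ contributes at most $1+\xi_{\kappa x}$ to this sum. A forest with $x\notin H$ contributes nothing if $\beta=0$. If $\beta=1$, it contributes only through the tier with $t_i=t$, which is bounded by (6). Using (7) for the false bunches and the terms $\xi_{\kappa x}$, we get
$$
\frac{15}{8}\Big(\frac12-2c_0E\Big)\le\frac12+E+\frac{F(\rho_\kappa(t))}{2M_\kappa}.
$$
Hence $F(\rho_\kappa(t))/M_\kappa\ge\frac78-(8c_0+2)E$. The choice $\delta=1/(64c_0+16)$ completes the proof. ∎

We can now prove the main result.

**THEOREM 3.** *Assume the randomized ETH. There are constants $\varepsilon,c>0$ such that no algorithm, deterministic or bounded-error randomized, finds a solution of (1) on trees of cost at most $(1+\varepsilon)\mathrm{OPT}$ in time $O(s^{c\log\log\log s})$. This holds even if all the data are integers written in unary. In particular, (1) has no polynomial time approximation scheme.*

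*Proof.* Let
$$\Gamma=\sum_\kappa w_\kappa+\sum_{\text{cells}}(6+3p)\omega .$$
Then $\Gamma\le\Gamma_0:=14(k+q)+6+6q$, an absolute constant. Choose a constant $\varepsilon_0>0$ with $\varepsilon_0(6+1/\delta)<1/4$, and put $\varepsilon=\varepsilon_0/\Gamma_0$. The instance is always feasible, since filling every site meets every demand.

Suppose that block values $t_g$ satisfy all the constraints. In each channel $\kappa=g^\pm$, set $M_\kappa$ centers at the site numbered $j_\kappa(t_g)$. This meets the channel demands. By (4), Lemma 4(a) applies to every cell. Hence $\mathrm{OPT}\le\Gamma$.

Conversely, suppose that a feasible solution costs at most $\Gamma+\varepsilon_0$. Call a cell *bad* if it has $E>\delta$. By Lemmas 3 and 4, the bad cells have total weight at most $\varepsilon_0/\delta$, and the crowded channels have total weight at most $6\varepsilon_0$. Give each block whose cell is not bad the value $t_g$ supplied by Lemma 4(b). Give the other blocks arbitrary values.

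Discard a leaf if its cell is bad, or if it reads a block that has a bad cell or a crowded channel. The leaves that read $g$ have total weight at most $w_g$. Therefore the discarded leaves have total weight less than $1/4$.

Consider a remaining leaf, and let $t'$ be the symbol that Lemma 4(b) supplies for its cell. Let $g$ be a block that it reads, and let $\kappa=g^\pm$. By (4), the cell of $g$ counts at least $\frac34M_\kappa$ centers in the channels $\kappa'<\kappa$ and the sites of $\kappa$ numbered $j\ge j_\kappa(t_g)$. The cell of the leaf counts at least $\frac34M_\kappa$ centers in the channels $\kappa'<\kappa$ and the sites of $\kappa$ numbered $j\le j_\kappa(t'_g)$.

If $j_\kappa(t'_g)<j_\kappa(t_g)$, no center of $\kappa$ is counted twice. Then $S_\kappa+S_{\operatorname{pr}\kappa}\ge\frac32M_\kappa$, which is impossible because $\kappa$ is not crowded. Thus $j_\kappa(t'_g)\ge j_\kappa(t_g)$ for both $\kappa=g^+$ and $\kappa=g^-$, which means $t'_g=t_g$. Since $t'$ satisfies the constraint of the leaf, the values $t_g$ satisfy more than $3/4$ of all the constraints.

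By Lemma 1, a $(1+\varepsilon)$-approximation algorithm therefore decides satisfiability with bounded error. It remains to bound the size of the instance.

There are polynomially many cells, and $\max M_\kappa=2^{O(D)}$. Since $N^q\le\sqrt{\log\ell}$, we have $\Lambda=\ell^{o(1)}$, and hence $K_\Lambda=2^{O(D)+\ell^{o(1)}}$. All costs become integers after multiplication by $DB^k6^{N^q}K_\Lambda$. So the instance can be written in unary in time $2^{O(\ell/\log\log\ell)}$. For $s$ of at most this size, $s^{c\log\log\log s}\le2^{O(c\ell)}$. This contradicts the hypothesis when $c$ is small enough. ∎

## 4. Solving the location problem approximately

We first find a solution that meets a fraction $1-\gamma$ of every demand. We then show that, after some sites have been filled in advance, the shortage can be repaired cheaply. Throughout this section $n\ge2$, and $\gamma,\delta\in(0,1/2]$ are reciprocals of integers.

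The first step enumerates rounded profiles at a separator, as in the scheme of [4] for unsplittable flow.

**LEMMA 5.** *Suppose that all $b_j\le U$. An integer vector $z$ with $0\le z\le b$, $Az\ge(1-\gamma)a$ and $vz\le\mathrm{OPT}$ can be found in time $s^{O(1)}n^{O(\gamma^{-1}\log^2n\,\log(nU))}$.*

*Proof.* Let $h=\lceil\log_{3/2}n\rceil$ and $\eta=\gamma/h$. We describe a recursive procedure for instances with rational demands. It either reports failure or returns a solution that meets a fraction $(1+\eta)^{-h'}$ of every demand, where $h'$ bounds the depth of the recursion. On a feasible instance it returns such a solution of cost at most the optimum. An instance with one site is solved exactly.

Given $n'\ge2$ sites, choose a point $P$ such that each component of $T-P$ contains at most $n'/2$ of them. Distribute these components and the point $P$ between two sides, each having at most $2n'/3$ sites. Every path between the sides passes through $P$.

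A *profile* of a side is a nondecreasing right-continuous step function of the distance from $P$. It starts at zero, jumps only at distances of sites of that side, and takes its nonzero values among the powers of $1+\eta$ in $[1,nU]$. Each side has $n^{O(\eta^{-1}\log(nU))}$ profiles.

For every pair $G_1,G_2$ of profiles, form two instances. The first has the sites of side 1 and two kinds of demands:

- each demand point $x_i$ of side 1, with its requirement changed to
$$a_i'=\max\{0,\ a_i/(1+\eta)-G_2(r_i-d(x_i,P))\};$$
- for each jump $t$ of $G_1$, a demand point at $P$ with radius $t$ and requirement $G_1(t)$.

The second instance is symmetric. Solve both recursively and join the solutions. Return the cheapest result over all pairs for which both calls succeed.

If both recursive solutions meet a fraction $\theta$ of their demands, then $x_i$ receives at least
$$\theta\big(a_i'+G_2(r_i-d(x_i,P))\big)\ge\theta a_i/(1+\eta)$$
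centers. This proves the assertion about coverage.

For the cost, take an optimal solution. On each side let $G(t)$ be its number of centers within distance $t$ of $P$, rounded down to a power of $1+\eta$ or to zero. For this pair of profiles, the two parts of the optimal solution are feasible for the two instances. The bound on the cost follows by induction.

The depth is at most $h$, and $(1+\eta)^{-h}\ge1-\gamma$. Multiplying the numbers of profiles along the recursion gives the running time. ∎

The bound on the capacities is removed by a shifting argument in the manner of [14].

**LEMMA 6.** *For arbitrary $a$ and $b$, an integer vector $z$ with $0\le z\le b$, $Az\ge(1-\gamma)a$ and $vz\le(1+3\delta)\mathrm{OPT}$ can be found in time $s^{O(1)}n^{O(\gamma^{-1}\delta^{-1}\log^2n\,\log(n/\gamma))}$.*

*Proof.* Let $K=2n/\gamma$. For $k=1,\dots,1/\delta$, call a demand *low* if $a_i<K^k$ and *high* otherwise. Apply Lemma 5 to the low demands, with capacities $\min(b_j,K^k)$. For the high demands, solve the linear relaxation with requirements $(1-\gamma/2)a_i$ and round the solution down. Rounding loses at most $n\le\gamma a_i/2$ centers in a high row. Take the coordinatewise maximum of the two vectors, and keep the cheapest result over all $k$.

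Let $z^*$ be optimal for (1). The vector with entries $\min(z_j^*,K^k)$ meets the low demands. Setting to zero the entries of $z^*$ that are smaller than $K^{k-1}$ loses at most $nK^{k-1}\le\gamma a_i/2$ in a high row, so it gives a feasible solution of the linear program. The $k$th result therefore costs at most
$$\mathrm{OPT}+\sum_{j:\ z_j^*\ge K^{k-1}}v_j\min(z_j^*,K^k).$$
Summed over all $k$, the terms belonging to one $j$ total at most $3v_jz_j^*$. So for some $k$ the extra cost is at most $3\delta\,\mathrm{OPT}$. ∎

A shortage cannot always be repaired cheaply, since the cheap sites may already be full. The next lemma removes this obstacle. It is an approximate analogue of the persistency theorem of Nemhauser and Trotter [18].

**LEMMA 7.** *Let $x$ minimize*
$$\Phi(x)=\sum_jv_j\big(\delta x_j+\max\{0,\ x_j-(1-\delta)b_j\}\big)$$
*subject to $Ax\ge a$, $0\le x\le b$, and let $J=\{j\mid x_j>(1-\delta)b_j\}$. Then $vx\le2\,\mathrm{OPT}$, and every optimal solution $z^*$ of (1) satisfies*
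$$\sum_{j\in J}v_j(b_j-z_j^*)\le4\delta\,\mathrm{OPT}.$$

*Proof.* Since $z_j^*-(1-\delta)b_j\le\delta z_j^*$, we have
$$\delta vx\le\Phi(x)\le\Phi(z^*)\le2\delta\,\mathrm{OPT}.$$

The one-sided derivative of $\Phi$ at $x$ in the direction $z^*-x$ is nonnegative. An index with $x_j=(1-\delta)b_j$ contributes at most $\delta v_jz_j^*$ to it through the maximum term. Hence
$$0\le\delta(vz^*-vx)+\sum_{j\in J}v_j(z_j^*-x_j)+\delta vz^* .$$
For $j\in J$ we also have $b_j-x_j\le\delta b_j\le2\delta x_j$. Combining these inequalities,
$$\sum_{j\in J}v_j(b_j-z_j^*)\le2\delta\,\mathrm{OPT}+\delta vx\le4\delta\,\mathrm{OPT}.\qquad∎$$

We also need the standard analysis of the greedy algorithm for multiple covers with 0–1 variables: its cost is at most $H=\lceil1+\ln m\rceil$ times the value of the linear relaxation [21, §13.2]. Consequently any fractional solution of a program of the form (1) can be made integer in polynomial time at $H$ times its cost. One keeps its integer part and applies the greedy algorithm to the columns with a nonzero fractional part.

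**THEOREM 4.** *For every tree and every $0<\varepsilon<1$, a feasible solution of (1) of cost at most $(1+\varepsilon)\mathrm{OPT}$ can be found deterministically in time $s^{O(\varepsilon^{-3}\log^4(s/\varepsilon))}$. The data may be written in binary.*

*Proof.* We may assume that $b_j\le\max_i a_i$ for all $j$. Let $\delta=1/\lceil11/\varepsilon\rceil$ and $\gamma=\delta^2/H$. Compute $x$ and $J$ of Lemma 7 by linear programming. Fill the sites of $J$, delete them, and reduce the demands accordingly, stopping at zero. Let $a'$ be the remaining demands and $\mathrm{OPT}'$ the remaining optimum. From now on all vectors and the matrix $A$ are restricted to the sites outside $J$.

The restriction of an optimal solution is feasible for $a'$. Hence $\mathrm{OPT}'\le\mathrm{OPT}$, and by Lemma 7,
$$\sum_{j\in J}v_jb_j+\mathrm{OPT}'\le(1+4\delta)\mathrm{OPT}.$$
The restriction of $x$ is also feasible for $a'$. So $\hat x=x/(1-\delta)$ satisfies
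$$\hat x\le b,\qquad A\hat x\ge(1+\delta)a',\qquad v\hat x\le4\,\mathrm{OPT}.$$

By Lemma 6, find an integer vector $z\le b$ with $Az\ge(1-\gamma)a'$ and $vz\le(1+3\delta)\mathrm{OPT}'$. (If fewer than two sites remain, solve the remaining problem directly.) Put $\theta=\gamma/\delta$ and $y_j=\theta\max\{0,\hat x_j-z_j\}$. Then $0\le y\le b-z$, and
$$A(z+y)\ge(1-\theta)Az+\theta A\hat x\ge(1-\gamma+\theta\delta)a'=a'.$$
Thus $y$ is a fractional solution for the demands that $z$ leaves unmet, within the capacities that $z$ leaves unused. Making it integer costs at most $H\theta\,v\hat x\le4\delta\,\mathrm{OPT}$.

The total cost is at most $(1+11\delta)\mathrm{OPT}\le(1+\varepsilon)\mathrm{OPT}$. The running time is dominated by that of Lemma 6. ∎

To summarize, the location model (1) is strongly NP-hard, and under the randomized ETH the time needed to approximate it on trees within a small fixed $\varepsilon$ lies between $s^{\Omega(\log\log\log s)}$ and $s^{O(\log^4s)}$. We have not determined the exponent within this range. The trees used in Theorem 3 branch repeatedly, and the theorem does not exclude a polynomial time scheme for stars.
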